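# A short proof of the L^∞ estimate for tensor truncations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Ω be $\mathbb R^d$, the orthant or the unit cube, and let $f\in L^2(\Omega)$ have square integrable non-mixed derivatives of order $m>d/2$. Hackbusch bounded the supremum norm of the HOSVD truncation error of $f$ in terms of its $L^2$ norm, for the tensor subspace format and the hierarchical format. We give a simpler proof without loss in the constants. For the hierarchical format, the original proof doubles all spaces and follows the singular value decompositions of a chain of auxiliary tensors. We replace this by an induction over the dimension tree whose step is one commutation. The required Gagliardo-Nirenberg inequalities are proved directly.

**AMS Subject Classifications:** 15A69, 15A18, 46E35, 26D10
**Key words:** tensor truncation, HOSVD, hierarchical format, Gagliardo-Nirenberg inequality

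## 1 Introduction

The higher order singular value decomposition (HOSVD) is the standard tool for reducing tensor ranks, both in the tensor subspace format (De Lathauwer et al. [4]) and in the hierarchical format (Grasedyck [5]). For a function $f$ of $d$ variables it produces an approximation $\tilde f$ whose $L^2$ error is controlled by the discarded singular values. To evaluate $\tilde f$ at single points, one needs a bound in $L^\infty$.

Hackbusch [6, Theorem 2.1] obtained such a bound for smooth $f$. He showed that the derivatives of the error are bounded by those of $f$, independently of the ranks, and then applied the Gagliardo-Nirenberg inequality. Related regularity properties of tensor approximations are studied by Uschmajew [11] and Ali-Nouy [1]. Stability of rank reduction with respect to sparsity measures appears in Bachmayr-Dahmen [2].

The proof in [6] starts from the fact that a projection onto left singular vectors has the same effect on $f$ as the projection onto the corresponding right singular vectors. The second projection acts on the complementary variables, so it commutes with derivatives in the original ones. This settles the tensor subspace format. In the hierarchical format, several nested projections involve the same variable, and the first of them changes the singular vectors needed for the next. For this reason [6, §4.3] adjoins a copy of each space, replaces the projections by unitary maps that move the discarded parts into the copies, determines the SVD of each intermediate tensor, and finally removes the copies.

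We show that this construction is unnecessary. *Once a projection has been transferred to the complementary variables, it commutes with all projections below it in the tree.* It can therefore be postponed, and the next projection is again applied to $f$ itself. The whole argument is the line (4.2).

The exchange of left and right projections and its use in §3 are due to [6]. Transferring a product of projections factor by factor, in reversed order, is a familiar device for bipartite states in quantum information theory (cf. Paulsen et al. [10, §5]). Our contribution is its use along the nested splittings of a dimension tree, for which we know no earlier source.

In §2 we state the theorem and reduce it to two inequalities. The first, on the smoothness of the error, is proved in §§3-4. The second is the Gagliardo-Nirenberg inequality. It is proved in §5 by classical methods, without the Green functions and the Sobolev embedding theorem used in [6]. No result of [6] is assumed.

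## 2 L^∞ estimates

### 2.1 Gagliardo-Nirenberg Inequality

Let $d\ge2$ and $\Omega=J^d$, where $J$ is $\mathbb R$, $[0,\infty)$ or $[0,1]$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$, and $\partial_j^m$ for the $m$-th weak derivative with respect to $x_j$. Set

$$|u|_m^2:=\sum_{j=1}^d\|\partial_j^mu\|^2,\qquad N_m(u):=\begin{cases}|u|_m&\text{for }\Omega=\mathbb R^d,\ [0,\infty)^d,\\ \big(|u|_m^2+\|u\|^2\big)^{1/2}&\text{for }\Omega=[0,1]^d.\end{cases}$$

For an integer $m>d/2$ we abbreviate $\theta:=\frac d{2m}$. Let $c_m^\Omega$ be the smallest constant in the Gagliardo-Nirenberg inequality (cf. [9])

$$\|u\|_\infty\le c_m^\Omega\,N_m(u)^\theta\,\|u\|^{1-\theta}\qquad(u\in L^2(\Omega),\ |u|_m<\infty).\tag{2.1}$$

The estimates below then hold a fortiori with any other admissible constants. In §5 we prove that $c_m^\Omega$ is finite, that $c_m^\Omega=O(m^d)$, and that

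$$c^\Omega:=\lim_{m\to\infty}c_m^\Omega=\begin{cases}\pi^{-d/2}&\text{for }\Omega=\mathbb R^d,\\ \infty&\text{for }\Omega=[0,\infty)^d,\ [0,1]^d.\end{cases}$$

### 2.2 Application to Tensor Truncation

Let $\tilde f$ be the HOSVD truncation of $f\in L^2(\Omega)$ to arbitrary ranks, as defined in §3.2 and §4.2, and let $\delta f:=\tilde f-f$. Lemmas 3.1 and 4.2 will show that

$$\|\partial_j^m\delta f\|\le c_F\|\partial_j^mf\|,\qquad c_F:=\begin{cases}\sqrt2&\text{(tensor subspace format)},\\ 2&\text{(hierarchical format)},\end{cases}\tag{2.2}$$

whenever $m\ge0$ and $\partial_j^mf\in L^2(\Omega)$.

**Theorem 2.1** (Hackbusch [6]) *Let $\varepsilon:=\|\delta f\|>0$.*

*(a) If $|f|_m<\infty$ for some $m>d/2$, then*

$$\|\delta f\|_\infty\le c_m^\Omega\,c_F^{\frac d{2m}}\,N_m(f)^{\frac d{2m}}\,\varepsilon^{1-\frac d{2m}}.\tag{2.3a}$$

*(b) If $N_m(f)\le C\mu^m$ for all large $m$, then*

$$\|\delta f\|_\infty\le c^\Omega\mu^{d/2}\varepsilon,\tag{2.3b}$$

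*where $c^\Omega=\pi^{-d/2}$ for $\Omega=\mathbb R^d$.*

*(c) If $N_m(f)^{1/m}\le\mu m^p$ for all large $m$, then for sufficiently small $\varepsilon$*

$$\|\delta f\|_\infty\le\kappa(\varepsilon)\,\big[\mu\mathrm e\log^p(1/\varepsilon)\big]^{d/2}\,\varepsilon,\qquad\text{where }\lim_{\varepsilon\to0}\kappa(\varepsilon)=c^\Omega.\tag{2.3c}$$

**Proof.** (a) Summing the squares of (2.2) over $j$, and adding the case of order zero for the cube, we get $N_m(\delta f)\le c_FN_m(f)$. Insert this into (2.1) for $u=\delta f$.

(b) By (a), $\|\delta f\|_\infty\le c_m^\Omega(c_FC/\varepsilon)^\theta\mu^{d/2}\varepsilon$. Let $m\to\infty$, so that $\theta\to0$.

(c) Put $L:=\log(1/\varepsilon)$ and $m:=\lceil L\rceil$. Then $\varepsilon^{-\theta}\le\mathrm e^{d/2}$, and (a) gives (2.3c) with $\kappa(\varepsilon)=c_m^\Omega c_F^\theta(m/L)^{pd/2}\to c^\Omega$. ∎

**Remark 2.2** On the orthant and the cube, (2.3b) carries no information, here or in [6], because $c^\Omega=\infty$. Estimate (2.3c) remains useful on these domains, since $\kappa(\varepsilon)=O(\log^d(1/\varepsilon))$.

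## 3 Truncation for the Tensor Subspace Format

### 3.1 HOSVD Projections

Let $D:=\{1,\dots,d\}$. For $\alpha\subset D$, let $\mathbf V_\alpha$ be the $L^2$ space in the variables $(x_j)_{j\in\alpha}$, so that $L^2(\Omega)=\mathbf V_\alpha\otimes\mathbf V_{\alpha^c}$ with $\alpha^c:=D\setminus\alpha$. An operator *acts on* $\alpha$ if it has the form $B\otimes I$ with a bounded operator $B$ on $\mathbf V_\alpha$. It then also acts on every superset of $\alpha$. Operators acting on disjoint sets commute. Similarly,

$$\partial_j^m(Wf)=W\partial_j^mf\qquad\text{if $W$ acts on $\{j\}^c$ and }\partial_j^mf\in L^2(\Omega).\tag{3.1}$$

Indeed, $g=\partial_j^mf$ means that $\int\varphi^{(m)}f\,\mathrm dx_j=(-1)^m\int\varphi g\,\mathrm dx_j$ holds in $\mathbf V_{\{j\}^c}$ for all test functions $\varphi(x_j)$, and a bounded operator on $\mathbf V_{\{j\}^c}$ passes under both integrals.

For $\emptyset\ne\alpha\subsetneq D$, take a singular value decomposition $f=\sum_i\sigma_iu_i\otimes v_i$ with $\sigma_1\ge\sigma_2\ge\dots>0$ and orthonormal systems $\{u_i\}\subset\mathbf V_\alpha$, $\{v_i\}\subset\mathbf V_{\alpha^c}$. Given a target rank $s_\alpha$, define the orthogonal projections

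$$P_\alpha\ \text{ onto }\ \operatorname{span}\{u_i:i\le s_\alpha\}\otimes\mathbf V_{\alpha^c},\qquad P'_\alpha\ \text{ onto }\ \mathbf V_\alpha\otimes\operatorname{span}\{v_i:i\le s_\alpha\}.$$

Both map $f$ to $\sum_{i\le s_\alpha}\sigma_iu_i\otimes v_i$. Hence

$$P_\alpha f=P'_\alpha f,\qquad P_\alpha\text{ acts on }\alpha,\qquad P'_\alpha\text{ acts on }\alpha^c.\tag{3.2}$$

With $P_D:=P'_D:=I$, this holds for $\alpha=D$ too. We need nothing else about the SVD.

### 3.2 Truncation

Write $P_j$ and $P_j'$ for the projections belonging to $\alpha=\{j\}$. The HOSVD truncation in the tensor subspace (Tucker) format is

$$\tilde f:=P_1P_2\cdots P_df.$$

### 3.3 Smoothness of the Error

**Lemma 3.1** *In the tensor subspace format, (2.2) holds with $c_F=\sqrt2$.*

**Proof.** The product $Q:=\prod_{k\ne j}P_k$ is an orthogonal projection acting on $\{j\}^c$, and $\tilde f=QP_jf=QP'_jf$. With $g:=\partial_j^mf$, (3.1) gives

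$$\partial_j^m(f-\tilde f)=g-QP'_jg=(I-Q)g+Q(I-P'_j)g.$$

The last two terms are orthogonal, and each has norm at most $\|g\|$. ∎

## 4 Truncation for the Hierarchical Format

### 4.1 Hierarchical Format

The format is based on a binary tree $T_D$ of subsets of $D$. Its root is $D$, its leaves are the singletons, and every vertex that is not a leaf is the disjoint union of its two sons. A target rank $s_\alpha$ is prescribed at each vertex $\alpha\ne D$.

### 4.2 Truncation

The HOSVD truncation applies all $P_\alpha$, $\alpha\in T_D$, to $f$, each father before its sons (cf. [5], [6, (4.4)]). Two vertices are either nested or disjoint, and in the second case their projections commute. Thus all such orderings give the same product. Grouping the factors by subtrees, we have $\tilde f=S_Df$, where

$$S_\alpha:=P_\alpha\ \text{ for a leaf }\alpha,\qquad S_\alpha:=S_\gamma S_\beta P_\alpha\ \text{ if $\alpha$ has the sons }\beta,\gamma.\tag{4.1}$$

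The operator $S_\alpha$ acts on $\alpha$ and has norm at most 1. In particular, the order of the two sons is irrelevant.

### 4.3 Smoothness of the Error

**Lemma 4.1** *Fix $j\in D$. For every vertex $\alpha\ni j$ there is an operator $W_\alpha$ of norm at most 1 that acts on $\{j\}^c$ and satisfies $S_\alpha f=W_\alpha f$.*

**Proof.** We use induction from the leaf $\{j\}$ to the root. For the leaf take $W_{\{j\}}:=P'_j$. Now let $\alpha$ have the sons $\beta\ni j$ and $\gamma$. The operators $S_\beta$ and $P'_\alpha$ act on the disjoint sets $\beta$ and $\alpha^c$, so they commute. Using (3.2), this commutation and the induction hypothesis, in this order, we obtain

$$S_\alpha f=S_\gamma S_\beta P'_\alpha f=S_\gamma P'_\alpha S_\beta f=S_\gamma P'_\alpha W_\beta f.\tag{4.2}$$

Each factor of $W_\alpha:=S_\gamma P'_\alpha W_\beta$ acts on $\{j\}^c$ and has norm at most 1. ∎

**Lemma 4.2** *In the hierarchical format, $\|\partial_j^m\tilde f\|\le\|\partial_j^mf\|$ whenever $\partial_j^mf\in L^2(\Omega)$. Hence (2.2) holds with $c_F=2$.*

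**Proof.** By Lemma 4.1 and (3.1), $\partial_j^m\tilde f=\partial_j^m(W_Df)=W_D\partial_j^mf$. The triangle inequality gives (2.2). ∎

**Remark 4.3** The derivative enters §§3-4 only through (3.1). The same bounds therefore hold for any operator in the variable $x_j$ with this property, such as multiplication by a weight.

## 5 Analysis of the Gagliardo-Nirenberg Inequality

This appendix proves the statements of §2.1. The Fourier argument in §5.1 is standard (see Ilyin-Zelik [7] for sharp inequalities of this type), and its upper bound equals the constant of [6, §5.6]. In §5.2 we use dyadic polynomial approximation in the manner of Campanato [3]. For $d=1$, the divergence of the constants on the half-line is also visible in the exact formula of Kalyabin [8].

### 5.1 $\Omega=\mathbb R^d$

**Lemma 5.1** *For $\Omega=\mathbb R^d$ and $m>d/2$,*

$$d^{-\theta}\le\pi^d(c_m^\Omega)^2\le\Gamma\big(1+\tfrac1{2m}\big)^d\,\Gamma(1-\theta)\,\theta^{-\theta}(1-\theta)^{\theta-1}.$$

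*Both bounds tend to 1 as $m\to\infty$, so $c_m^\Omega\to\pi^{-d/2}$.*

**Proof.** Let $u\ne0$. Inequality (2.1) is invariant under $u\mapsto a\,u(\lambda\,\cdot)$ for $a,\lambda>0$, so we may assume $\|u\|=|u|_m=1$. Let $\hat u$ be the unitary Fourier transform and $w(\xi):=1-\theta+\theta\sum_j\xi_j^{2m}$. Then $\int w|\hat u|^2=1$, and the Cauchy-Schwarz inequality yields

$$(2\pi)^d\|u\|_\infty^2\le\Big(\int|\hat u|\,\mathrm d\xi\Big)^2\le\int\frac{\mathrm d\xi}{w}=\int_0^\infty\mathrm e^{-(1-\theta)r}\Big(\int_{\mathbb R}\mathrm e^{-r\theta t^{2m}}\mathrm dt\Big)^d\mathrm dr,$$

where we used $1/w=\int_0^\infty\mathrm e^{-rw}\mathrm dr$. The inner integral equals $2\Gamma(1+\frac1{2m})(r\theta)^{-1/(2m)}$, and integration over $r$ gives the upper bound.

For the lower bound take $u(x)=\prod_j\frac{\sin x_j}{x_j}$, as in [6, §2.3]. Here $\|u\|_\infty=1$ and $\|u\|=\pi^{d/2}$. Since $\hat u$ is supported in $[-1,1]^d$, we have $|u|_m\le\sqrt d\,\|u\|$. ∎

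### 5.2 $\Omega=[0,\infty)^d$ and $[0,1]^d$

**Lemma 5.2** *For the orthant and the cube, $c_m^\Omega\le(1+2^{2+d/2})\,m^d$ for all $m>d/2$.*

**Proof.** Let $K\subset\Omega$ be an axis-parallel cube of side $h$, and divide it into cubes of side $h_k:=2^{-k}h$. Let $R_k$ be the orthogonal projection of $L^2(K)$ onto the corresponding piecewise polynomials of degree less than $m$ in each variable. Then

$$\|u-R_ku\|_{L^2(K)}\le h_k^m|u|_m,\qquad\|R_kv\|_{L^\infty(K)}\le m^dh_k^{-d/2}\|v\|_{L^2(K)}.\tag{5.1}$$

For the first estimate, write $R_k$ as the product of the $d$ commuting projections $R_{k,j}$ in the single variables. This gives $\|u-R_ku\|^2\le\sum_j\|u-R_{k,j}u\|^2$ on $K$. Taylor's formula with integral remainder, applied on each subinterval of almost every line in direction $j$, gives $\|u-R_{k,j}u\|\le h_k^m\|\partial_j^mu\|$. For the second estimate, expand $R_kv$ on each subcube in products of orthonormal Legendre polynomials. The one of degree $i$ is bounded by $\sqrt{(2i+1)/h_k}$, and $\sum_{i<m}(2i+1)=m^2$, so the Cauchy-Schwarz inequality gives the claim.

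Since $R_{k+1}R_k=R_k$ and $R_ku\to u$, we have $u=R_0u+\sum_{k\ge0}R_{k+1}(u-R_ku)$ in $L^2(K)$. By (5.1) and $m-\frac d2\ge\frac12$,

$$\|u\|_{L^\infty(K)}\le m^dh^{-d/2}\Big(\|u\|+h^m|u|_m\sum_{k\ge0}2^{(k+1)d/2-km}\Big)\le m^dh^{-d/2}\big(\|u\|+2^{2+d/2}h^m|u|_m\big).$$

Let $u\neq0$. Then $N_m(u)>0$; on the orthant this follows by letting $h\to\infty$. Choose $h:=(\|u\|/N_m(u))^{1/m}$, which is at most 1 for the unit cube. Countably many cubes $K\subset\Omega$ of this side cover $\Omega$, and (2.1) follows with the stated constant. ∎

**Lemma 5.3** *For the orthant and the cube, $c_m^\Omega\to\infty$ as $m\to\infty$.*

**Proof.** Suppose that $c:=\liminf c_m^\Omega<\infty$. Let $u(x)=q(x)\mathrm e^{-x_1-\dots-x_d}$ with a polynomial $q$. By Leibniz' rule, $N_m(u)$ grows at most polynomially in $m$, so (2.1) gives $\|u\|_\infty\le c\|u\|$ in the limit. By the completeness of the Laguerre functions, these $u$ form a dense subspace of $L^2(\Omega)$. Hence $L^2(\Omega)\subset L^\infty(\Omega)$, which is false. ∎
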